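# THE SAFE STEP FRACTION OF THE PRIMAL-DUAL AFFINE SCALING METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract**

The primal-dual affine scaling method moves a fixed fraction $\alpha$ of the way to the boundary and never centers. We ask how small $\alpha$ must be if the method, started on the central path, is to solve every linear program that has at most $n$ variables and interior primal and dual solutions. A fraction depending on $n$ alone suffices, and it must be exponentially small: for large $n$ the threshold lies between $0.62^n$ and $0.71^n$. When $\alpha\le 0.62^n$ and $n$ is large, the iterates converge to a strictly complementary solution and the gap decreases linearly. For every sufficiently small $\alpha$, there is a program with real data and $(2+o(1))\log_2(1/\alpha)$ variables on which they converge from a central point to a pair with positive duality gap. For totally unimodular matrices, a fraction of order $1/(n^{3.5}\log n)$ suffices from a central start, for all right-hand sides and costs.

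**Key words:** Linear programming, primal-dual affine scaling, central path, step size.

**Abbreviated title:** The safe step fraction

## 1 Introduction

Let $A$ be a real $m\times n$ matrix. This paper concerns the linear program

$$\text{minimize } c^Tx,\qquad Ax=b,\quad x\ge0, \tag{1}$$

together with its dual

$$\text{maximize } b^Ty,\qquad A^Ty+s=c,\quad s\ge 0. \tag{2}$$

Two assumptions are in force throughout.

**Assumption 1** *Problem (1) has a feasible $x>0$, and problem (2) has a feasible $s>0$.*

**Assumption 2** *The rank of $A$ is $m$, and neither objective is constant on its feasible region.*

Saigal [15] studied the primal-dual affine scaling method with a fixed fraction $\alpha$ of the step to the boundary. He showed that the iterates always converge. For $\alpha<(\sqrt5-1)/2$, the limit is optimal or has no strictly complementary pair of variables. He noted that the second alternative is impossible for infinitesimal steps [1], and asked for an example with large steps.

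Where, between infinitesimal and large steps, does the second alternative begin? Call $\alpha$ *safe for $n$* if the duality gap tends to zero on every program with at most $n$ variables, from every point of its central path. Let $\alpha_n$ be the supremum of the numbers $a<1$ such that all fractions in $(0,a]$ are safe for $n$. We prove that, for an absolute constant $C$,

$$\frac{1}{Cn^{3}}\left(\frac4{27}\right)^{n/4}\ \le\ \alpha_n\ \le\ Cn^3\,2^{-n/2}. \tag{3}$$

The two bases are $0.6204\ldots$ and $0.7071\ldots$. Thus centering can be dispensed with, using a fraction that depends on neither the data nor the accuracy. But no inverse polynomial fraction works for all programs.

Earlier convergence results do not show that $\alpha_n>0$. The step of Monteiro, Adler and Resende [11] shrinks with the required accuracy. Mizuno and Nagasawa [10] and Tunçel [16] choose each step by means of a potential function. The counterexample of Mascarenhas [8] concerns the one-sided affine scaling method with fraction $0.999$, and that of Muramatsu and Vanderbei [13] concerns semidefinite programs.

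Our lower bound rests on the fact that the central path bends only on a bounded number of short stretches. This is due to Vavasis and Ye [17], and was developed by Monteiro and Tsuchiya [12] and by Dadush, Huiberts, Natura and Végh [7]. We use the max central path, the polarized segments and the singular value argument of Allamigeon, Dadush, Loho, Natura and Végh [3]. Those works treat the exact path, or methods that return to it. Here the loss of centrality is never repaired, and we bound its sum over the whole infinite sequence.

For the upper bound, exponentially many bends make one complementarity product extremely small, and that pair then forces a summable sequence of steps. Exponentially winding central paths were constructed by Allamigeon, Benchimol, Gaubert and Joswig [2]. Our folding operation is modeled on that of Ben-Tal and Nemirovski [4], and its formula is the smoothing function of Chen and Harker [6].

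Section 2 states the method, and Section 3 proves convergence for small fractions. Sections 4 and 5 build the parts of the example. Section 6 assembles them and proves (3). Section 7 contains concluding remarks.

## 2 The Method and Its Step Fraction

Products $\circ$ and quotients of vectors are taken componentwise. From an interior solution $(x,y,s)$, one iteration is as follows.

**Step 1** Solve $A\Delta x=0$, $\ A^T\Delta y+\Delta s=0$, $\ s\circ\Delta x+x\circ\Delta s=-x\circ s$.

**Step 2** Put $u=\Delta x/x$, $\ v=\Delta s/s$, $\ \phi=\max_j\max\{-u_j,-v_j\}$ and $t=\alpha/\phi$.

**Step 3** Move to $(x,y,s)+t(\Delta x,\Delta y,\Delta s)$.

By Theorems 5 and 9 of [15], the iterates converge for every $\alpha<1$. We take $\alpha\le 1/2$ from now on. Define the *gap*, the *weights*, the *rates* and a rescaled step by

$$g=x^Ts,\qquad \omega_j=\frac{x_js_j}{g},\qquad w_j=\frac{v_j-u_j}{2},\qquad \tau=\frac{t}{1-t/2}.$$

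A superscript $+$ marks the next iterate. The letter $C$ denotes a positive absolute constant that may change from line to line.

**Lemma 1** *We have $\phi=\frac12+\max_j|w_j|$ and $1\le\phi\le(\min_j\omega_j)^{-1/2}$. Moreover,*

$$x_j^+=(1-\tfrac t2)(1-\tau w_j)x_j,\qquad s_j^+=(1-\tfrac t2)(1+\tau w_j)s_j, \tag{4}$$

$$g^+=(1-t)g,\qquad \frac{\omega_j^+}{\omega_j}=1+\frac{t^2u_jv_j}{1-t}, \tag{5}$$

$$\tau\Big(\max_j|w_j|+\frac{1-\alpha}2\Big)=\alpha. \tag{6}$$

**Proof:** Step 1 gives $u_j+v_j=-1$ and $\sum_j\omega_ju_jv_j=0$. Hence $u_j=-\frac12-w_j$, $\ v_j=-\frac12+w_j$ and $\sum_j\omega_jw_j^2=\frac14$. All the claims follow by substitution. ■

## 3 The Weight Sequence $\{\omega^k\}$

For $g>0$, let $\bar x_j(g)$ be the maximum of $x_j$ over the feasible $x$ whose objective value is within $g$ of the optimum. It is finite and positive by Assumption 1.

Say that the program is *$(K,M)$-polarized* if $(0,\infty)$ is a union of $K$ intervals with the following property. On each interval, for each $j$, either $\bar x_j(g)$ or $\bar x_j(g)/g$ varies by a factor of at most $M$.

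**Lemma 2** *Every interior pair satisfies $\frac12\omega_j\bar x_j(g)\le x_j\le\bar x_j(g)$.*

**Proof:** The upper bound is weak duality. If $x'$ attains $\bar x_j(g)$, then $x'_js_j\le c^Tx'-b^Ty\le2g=2x_js_j/\omega_j$. ■

The change of the weights is governed by $\delta=\max_j\min\{|u_j|,|v_j|\}$. The next lemma bounds the sum of these quantities.

**Lemma 3** *Let the program be $(K,M)$-polarized and let $0<\gamma\le1/n$. If all weights of the iterates $0,\dots,k'$ are at least $\gamma/2$, then*

$$\sum_{k\le k'}t_k\delta_k\le CKn\gamma^{-1/2}\log(M/\gamma).$$

**Proof:** Fix one of the $K$ intervals. Let $B$ be the set of indices for which $\bar x_j$ varies there by a factor of at most $M$, and let $N$ be its complement. Let $l\le k'$ be the last iterate with gap in the interval, and let $k\le l$ be any other such iterate. Put $\epsilon=g_l/g_k$ and $Q=8M/\gamma^2$.

By Lemma 2 and $s_j=\omega_jg/x_j$, the ratios $x^l_j/x^k_j$ and $s_j^l/s_j^k$ are within a factor $Q$ of $1$ and $\epsilon$ respectively on $B$. On $N$ they are within a factor $Q$ of $\epsilon$ and $1$.

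Let $e=\sqrt{\omega^k}$, a unit vector, and let $P$ be the orthogonal projection onto

$$\mathcal L_k=\{e\circ h/x^k:\ Ah=0\}.$$

The vectors $e\circ u$ and $e\circ(x^l-x^k)/x^k$ lie in $\mathcal L_k$. The vectors $e\circ v$ and $e\circ(s^l-s^k)/s^k$ lie in $\mathcal L_k^\perp$. Since $u_j+v_j=-1$, it follows that

$$e\circ v=-(I-P)(e\circ x^l/x^k),\qquad e\circ u=-P(e\circ s^l/s^k).$$

So $\|(e\circ v)_N\|$ and $\|(e\circ u)_B\|$ are at most $Q(\|P_{NB}\|+\epsilon)$. Therefore

$$\delta_k\le Q^2(\|P_{NB}\|+\epsilon). \tag{7}$$

Let $\nu_i^k\in[0,\infty]$ be the Courant–Fischer min-max values of $\|h_N\|/\|h_B\|$ on $\mathcal L_k$. Choose an orthonormal basis of $\mathcal L_k$ that diagonalizes the form $\|h_B\|^2$. In this basis one sees that

$$\|P_{NB}\|=\max_i\frac{\nu_i^k}{1+(\nu_i^k)^2}\le\max_i\min\{\nu_i^k,1/\nu_i^k\}.$$

The space $\mathcal L_k$ is the image of $\mathcal L_l$ under a diagonal map. Its entries are within a factor $Q$ of $1$ on $B$, and within a factor $Q$ of $\epsilon$ on $N$. Hence $\nu_i^k$ is within a factor $Q^2$ of $\epsilon\nu_i^l$. By (7), there are at most $n+1$ numbers $\lambda_i$, independent of $k$, such that

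$$\delta_k\le Q^4\sum_i\exp(-|\log g_k-\lambda_i|).$$

We also have $\delta_k\le\phi_k\le\sqrt{2/\gamma}$ and $t_k\le\log g_k-\log g_{k+1}\le1$. The interval therefore contributes at most

$$(n+1)\int_{-\infty}^{\infty}\min\{\sqrt{2/\gamma},\,3Q^4\exp(-|\lambda|)\}\,d\lambda\le Cn\gamma^{-1/2}\log(M/\gamma).\qquad■$$

This yields the convergence theorem. It applies to any interior starting point.

**Theorem 4** *There is an absolute constant $C_0$ with the following property. Let the program be $(K,M)$-polarized, let $\gamma=\min_j\omega_j^0$, and let*

$$\alpha\le\frac{\sqrt\gamma}{C_0Kn\log(M/\gamma)}.$$

*Then:*

1. *Every weight stays within a factor $2$ of its initial value.*
2. *$g_k\le g_0\exp(1/\alpha-\alpha k)$, and $g_{k+1}/g_k\to1-\alpha$.*
3. *The limit is a strictly complementary optimal pair.*

**Proof:** Since $\max\{|u_j|,|v_j|\}\le\phi$, we have $t^2|u_jv_j|/(1-t)\le2\alpha t\delta\le\frac12$. By (5), $|\log(\omega_j^+/\omega_j)|\le4\alpha t\delta$. For $C_0$ large, Lemma 3 and induction give Part 1, together with

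$$4\alpha\sum_kt_k\delta_k\le\log2.$$

Next, $\phi\le1+\delta$. Hence

$$\alpha k=\sum_{i<k}t_i\phi_i\le\log(g_0/g_k)+1/\alpha.$$

Since $t_k\ge\alpha\sqrt{\gamma/2}$, we also have $\delta_k\to0$, and so $t_k\to\alpha$. This proves Part 2.

Lemma 2 gives $x_j^k\ge\gamma\hat x_j/4$ for every optimal $\hat x$, and the same argument applies to $s$. Part 3 follows on comparing with a strictly complementary optimal pair. ■

Two estimates of $K$ and $M$ make the theorem explicit.

**Corollary 5** *From a central start, the conclusions of Theorem 4 hold whenever $\alpha\le(4/27)^{n/4}/(Cn^3)$.*

**Proof:** The method is symmetric in the primal and the dual, so we may assume that $d=n-m\le n/2$. Cut the feasible region by one inequality that keeps all its vertices. The result is a $d$-polytope with at most $n+1$ facets. By the upper bound theorem [9], the number of its vertices is at most

$$\binom{n+1-\lceil d/2\rceil}{\lfloor d/2\rfloor}+\binom{n-\lfloor d/2\rfloor}{\lceil d/2\rceil-1}.$$

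Each term is at most $\binom{n+1-i}{i}\le2^i(3/2)^{n+1-i}$ for some $i\le n/4$. So there are at most $3(27/4)^{n/4}$ vertices.

Each $\bar x_j$ is concave, nondecreasing and piecewise linear. Its breakpoints are among the objective errors of the vertices. On each piece it equals $a+a'g$ with $a,a'\ge0$. Divide the piece further at $g=a/a'$, for every $j$. This gives $M=2$ and $K\le3(n+1)(27/4)^{n/4}$. Now apply Theorem 4 with $\gamma=1/n$. ■

An *elementary vector* is a nonzero vector of minimal support in the kernel of $A$. Let $\kappa$ be the largest ratio $|h_i/h_j|$ of two nonzero entries of an elementary vector. For a totally unimodular matrix, $\kappa=1$.

**Corollary 6** *From a central start, the conclusions of Theorem 4 hold for all $b$ and $c$ whenever $\alpha\le1/(Cn^{3.5}\log(n\kappa))$.*

**Proof:** Fix an optimal pair $(x^*,s^*)$. For an elementary vector $h$ with $h_j=1$, let $\theta_h(g)$ be the largest $\theta$ such that $x^*+\theta h\ge0$ and $\theta h^Ts^*\le g$. Any feasible $x-x^*$ is a sum of at most $n$ elementary vectors that agree with it in sign. Consequently

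$$x_j^*+\max_h\theta_h\le\bar x_j\le x_j^*+n\max_h\theta_h.$$

If $\theta_h>0$, then $h^Ts^*$ is a sum of nonnegative terms. Let $i$ minimize $x_i^*$ over the negative entries of $h$, and let $l$ maximize $s_l^*$ over the support of $h$. Then $\theta_h$ lies between $1/(n\kappa)$ and $\kappa$ times $\min\{x_i^*,g/s_l^*\}$, where a missing term is read as $\infty$.

Between consecutive positive values of the products $x_i^*s_l^*$, the functions $x_i^*$ and $g/s_l^*$ keep their order. Hence $K=n^2$ and $M=2n^2\kappa^2$ are admissible. ■

## 4 The Paired Systems

A *paired system* is a $J$-dimensional affine subspace of the points $(p,q)\in\mathbb R^J\times\mathbb R^J$. We require that it contain a positive point and that its directions satisfy $\Delta p^T\Delta q=0$. The method is defined on it as in Section 2, with $(p,q)$ in place of $(x,s)$.

**Lemma 7** *The iteration on a paired system is the iteration on a linear program with $2J$ variables that satisfies Assumptions 1 and 2. Positive points with equal products $p_jq_j$ correspond to central points.*

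**Proof:** Let $\mathcal W$ be the direction space and $(p^0,q^0)$ a positive point. By polarizing the identity $\Delta p^T\Delta q=0$, we see that exchanging $p$ and $q$ maps $\mathcal W$ onto $\mathcal W^\perp$.

Take $A$ of rank $J$ with kernel $\mathcal W$, and put $b=A(p^0,q^0)$ and $c=(q^0,p^0)$. Since $(p^0,q^0)\notin\mathcal W$, we have $b\ne0$ and $c\notin\mathcal W^\perp$. At $x=(p,q)$, $s=(q,p)$, the solution of Step 1 is $\Delta x=(\Delta p,\Delta q)$, $\Delta s=(\Delta q,\Delta p)$. The ratio tests coincide. ■

We build systems by replacing one pair $(p,q)$ with several. In each replacement, $p$ and $q$ are linear functions of the new variables, and the new products add up to $pq$ identically. Adding the Newton equations of the new pairs gives the Newton equation of the old pair. By uniqueness, *a replacement leaves the direction of the old system unchanged*. It affects the old variables only through the step length. In particular, a replaced pair still has a rate and obeys (4).

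Call $\psi=\frac12\log(q/p)$ the *slope* of a pair. By (4), one step adds $\operatorname{artanh}(\tau w)$ to it. We use three elementary replacements.

* A *shift* by $\beta$ replaces $(p,q)$ with $(e^\beta p,e^{-\beta}q)$. It subtracts $\beta$ from the slope and keeps the rate.
* *Copying* replaces $(p,q)$ with $(p_1,q),\dots,(p_l,q)$, where $\sum_i p_i=p$. Equal copies stay equal and have the rate of $(p,q)$.
* A *fold* introduces a variable $\eta$. With $a=(p+q)/2$ and $d=(q-p)/2$, it replaces $(p,q)$ with the *side pair* $(\eta-d,\eta+d)$ and the *main pair* $(a-\eta,a+\eta)$.

Both pairs of a fold are positive exactly when $|d|<\eta<a$. We write $\rho=\eta/a$, and let $\zeta=(\eta^2-d^2)/(pq)$ be the share of the side pair.

**Lemma 8** *Fold a pair of slope $\psi$ and rate $w$.*

1. *The side pair has rate $\tilde w=w/\rho$, so that $|w|\le|\tilde w|\le|w|\coth|\psi|$. The main pair has rate $wd/\eta$. The factor $d/\eta$ has the sign of $\psi$, and its modulus lies between $\tanh|\psi|$ and $1$.*
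2. *The slope $\tilde\psi>0$ of the main pair satisfies $\cosh\tilde\psi=\cosh\psi/\sqrt{1-\zeta}$. If $\zeta\le\frac12$, then $|\psi|\le\tilde\psi\le|\psi|+1$.*
3. *The share never increases. More precisely,*
$$\log(\zeta/\zeta^+)\ge\tau^2(\tilde w^2-w^2)\ge\frac{(1-\zeta)\tau^2w^2}{\cosh^2\psi}.$$

**Proof:** Let a prime denote the Newton direction plus half the current point. Then $p'=-wp$ and $q'=wq$, or equivalently $a'=wd$ and $d'=wa$. The same formulas for the side pair give $d'=\tilde w\eta$. For the main pair they say that $a'$ is its rate times $\eta$. Since $|d|/a=\tanh|\psi|$, Part 1 follows.

Part 2 follows from $\cosh\psi=a/\sqrt{pq}$ and $\cosh(|\psi|+1)\ge\sqrt2\cosh\psi$.

By (4), $\zeta^+/\zeta=(1-\tau^2\tilde w^2)/(1-\tau^2w^2)\le1-\tau^2(\tilde w^2-w^2)$. Finally,

$$\rho^{-2}-1\ge\frac{a^2-\eta^2}{a^2}=\frac{1-\zeta}{\cosh^2\psi}.\qquad■$$

## 5 The Core Program

The core is a program of fixed size, in which the rate of one pair can be made to vanish to high order. Choose five vectors $v^i\in\mathbb R^5$, each with entries of both signs, such that

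$$\sum_jv_j^i(1+v_j^i)=0. \tag{8}$$

For a parameter $\xi\in\mathbb R^5$, the dual slacks and the primal constraints are

$$s_0=1+\xi^Ty,\qquad s_{ij}=1+v_j^iy_i,\qquad \xi_ix_0+\sum_jv_j^ix_{ij}=\sum_jv_j^i\quad(1\le i\le5).$$

Thus all costs equal $1$ and $b_i=-\sum_jv_j^i>0$. Assumptions 1 and 2 hold for every $\xi$, and the dual region is bounded independently of $\xi$. We call $(x_0,s_0)$ the *probe* and the other 25 pairs the *block pairs*.

It is convenient to homogenize. Let $\mathcal V$ be the space of vectors $Y=(h,x,y)$ with $Ax=hb$. Put $s=hc-A^Ty$, and let $\mathcal W$ be the subspace $h=0$. For $Y,Y'\in\mathcal V$ write

$$[Y,Y']=x\circ s'+s\circ x'.$$

Suppose that $[Y,\cdot\,]$ is invertible on $\mathcal W$, as it is whenever $x,s>0$. Define $X=X(Y)\in\mathcal V$ and a commutative product $*$ with values in $\mathcal W$ by

$$[Y,X]=0,\quad h(X)=\tfrac12,\qquad\qquad [Y,\,e*e']=[e,e'].$$

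When $h(Y)=1$, the vector $X$ is the Newton direction plus $Y/2$. Put $X^{1}=X$ and $X^{i+1}=X*X^i$. Let $W,U,V,Z,Z'$ be the $s_0$-components of $X,X^2,X^3,X^4,X^2*X^2$, and put $E=4Z+Z'$.

**Lemma 9** *The values of these functions at $Y+\sigma X$ are*

$$\begin{aligned}W^+&=W-\sigma U+\sigma^2V-\sigma^3Z+O(\sigma^4),\\ U^+&=U-3\sigma V+\sigma^2(Z+E)+O(\sigma^3),\\ V^+&=V-\sigma E+O(\sigma^2).\end{aligned}$$

*The error terms are locally uniform in $Y$ and $\xi$.*

**Proof:** Let $Fe=X*e$. For $e\in\mathcal W$ we have $[Y+\sigma X,e]=[Y,(I+\sigma F)e]$. So the new product is the old one followed by $(I+\sigma F)^{-1}$, and the new $X$ is

$$X-\sigma(I+\sigma F)^{-1}X^2=X-\sigma X^2+\sigma^2X^3-\sigma^3X^4+O(\sigma^4).$$

Multiplying out, the new $X^2$ is $X^2-3\sigma X^3+\sigma^2(5X^4+X^2*X^2)+O(\sigma^3)$. The new $X^3$ is $X^3-\sigma(4X^4+X^2*X^2)+O(\sigma^2)$. ■

The parameter $\xi$ lets us prescribe all five functions. Put $\nu^*=(0,0,0,1,0)$ and $z^H=(1/H,1,\dots,1)\in\mathbb R^{26}$, where the first entry belongs to the probe.

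**Lemma 10** *The vectors $v^i$, a positive integer $H$ and a closed ball $\Xi\subset\mathbb R^5$ can be chosen so that the following holds. For $(z,\nu)$ near $(z^H,\nu^*)$, there are $\xi(z,\nu)\in\Xi$ and an interior point $Y(z,\nu)$ of the corresponding core, both continuous in $(z,\nu)$, at which*

$$h=1,\qquad x\circ s=z,\qquad (W,U,V,Z,E)=\nu.$$

**Proof:** Consider the boundary point with $h=1$, $y=0$, $x_0=0$ and all $x_{ij}=1$. All its slacks equal $1$. The map $[Y,\cdot\,]$ is invertible there. Indeed, an element of its kernel has $x_0=0$ and $x_{ij}=-s_{ij}$, and then $x^Ts=0$ forces it to vanish.

At this point, $X$ and all the products formed from it have $x_0=0$. The five blocks therefore decouple. Fix a block with vector $v$, put $w=v+\frac12$, and let $\ell(f)=v^Tf/v^Tv$. By (8), $\Delta y_i=1$. Hence the $x$- and $s$-parts of $X$ in this block are $-w$ and $w$.

Represent an element $e\in\mathcal W$ by the sum $f$ of its $x$- and $s$-parts in the block. Its $y_i$-component is then $\ell(f)$. With componentwise products,

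$$X^2\leftrightarrow-2w^2,\qquad X*e\leftrightarrow w\,(f-2\ell(f)v),\qquad e*e\leftrightarrow2\ell(f)\,v\,(f-\ell(f)v).$$

Let $\mu_k=\ell(w^k)$, so that $\mu_0=-1$ and $\mu_1=\frac12$. The $y_i$-components of $X^2,X^3,X^4,X^2*X^2$ are

$$\begin{aligned}U_i&=-2\mu_2,\\ V_i&=-2\mu_3+U_i^2+U_i/2,\\ Z_i&=-2\mu_4-2U_i(\mu_3-\mu_2/2)-2V_i(\mu_2-1/4),\\ Z_i'&=2U_iV_i-U_i^3-U_i^2/2.\end{aligned}$$

Any vector with distinct entries of both signs and negative sum has a positive multiple that satisfies (8). Near such a vector the first five power sums are local coordinates, and (8) restricts only the first two. Thus $(\mu_2,\mu_3,\mu_4)$ fills an open set, and so does $(U_i,V_i,Z_i)$. Since $Z_i'$ is not an affine function of these, the five functions $1,U_i,V_i,Z_i,Z_i'$ of $v$ are linearly independent.

Choose $v^1,\dots,v^5$ so that the matrix of their values is nonsingular. At the boundary point,

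$$(W-\tfrac12,U,V,Z,Z')=\sum_i\xi_i\,(1,U_i,V_i,Z_i,Z_i').$$

So $(W,U,V,Z,E)$ is an invertible affine function of $\xi$, and it equals $\nu^*$ for one value of $\xi$.

Apply the implicit function theorem first to $x\circ s=z$, and then to the five conditions. This gives $Y$ and $\xi$ for $(z,\nu)$ near $((0,1,\dots,1),\nu^*)$. When $z>0$ the point is interior, because its slacks are near $1$. It remains to take $H$ large. ■

We fix these choices and regard them as absolute constants. Put $g^*=25+1/H$. The next lemma says that the core is almost inert when its gap is large.

**Lemma 11** *Let $\xi\in\Xi$. Consider an interior point of the core with $h=1$, gap $G$, rates $w_j^c$, and weights within a factor $2$ of $z^H/g^*$. Then*

$$|w_j^c|\le C,\qquad|(w_j^c)^2-\tfrac14|\le C\min\{1,1/G\}.$$

*If $G\ge1$, the slope of the probe is $-\frac12\log G+O(1)$.*

**Proof:** The first bound is Lemma 1. The slacks are bounded, so the entries of $D=\operatorname{diag}(x/s)$ are at least $G/C$. Step 1 gives $\Delta y=(ADA^T)^{-1}b$. Hence

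$$G\sum_j\omega_j(\Delta s_j/s_j)^2=b^T(ADA^T)^{-1}b\le C/G.$$

Thus $|w_j^c-\frac12|=|\Delta s_j/s_j|\le C/G$, which proves the second bound.

Finally, $x_0\le c^Tx=G+b^Ty\le G+C$. For $G\ge1$ this gives $1/C\le s_0\le C$. The slope equals $\log s_0-\frac12\log(\omega_0G)$. ■

On $\mathcal V$ we have the identity $x^Ts=h\cdot(c^Tx-b^Ty)$. We can therefore *insert the core* in place of a pair $(p,q)$, by imposing $h=p$ and $c^Tx-b^Ty=q$. This is a replacement in the sense of Section 4.

Let the replaced pair have slope $\psi$ and rate $w$. The normalized point $Y/h$ then has gap $G=e^{2\psi}$. The Newton direction plus half the point is annihilated by $[Y,\cdot\,]$ and has $h$-component $-wh$, so it equals $-2whX(Y)$. Consequently

$$Y^+=(1-\tfrac t2)\big(Y-2\tau wh\,X(Y)\big), \tag{9}$$

and the inserted pairs have rates $-2ww_j^c$.

## 6 On Convergence to a Non-Optimal Point

From here on $\alpha$ is sufficiently small. Put

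$$r=\lceil\log_2(\alpha^{-1}\log^3(1/\alpha))\rceil,\qquad L=10r,\qquad R=2^{r-1}L.$$

For $\xi\in\Xi$ and $|\beta|\le r$, construct a paired system as follows.

1. Begin with the single pair $(1,q)$, with $q$ free. Its rate is $-\frac12$ and its slope is $\psi_1=\frac12\log g$.
2. For $i=1,\dots,r$, fold the pair of slope $\psi_i$ and shift the main pair by $L_i$. Call the resulting slope $\psi_{i+1}$. Here $L_i=2^{r-1-i}L$ for $i\le r-2$, $\ L_{r-1}=6L$ and $L_r=L$.
3. Insert the core in place of the pair of slope $\psi_{r+1}$. Replace each block pair with $3H$ copies.
4. Shift the probe by $-2L$, obtaining the slope $\psi_{r+2}$. Fold this pair and shift the main pair by $2L+\beta$, obtaining the slope $\psi_{r+3}$. Fold once more.

There are $J=r+3+75H$ pairs. We write $w_i$ for the rate of the pair of slope $\psi_i$, and $\zeta_i$ for the share in its fold. The symbols $\tilde w$ and $\rho$ now refer to the last fold.

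Start at the central point with $\psi_1=\lambda$. Each iterate depends continuously on $(\lambda,\xi,\beta)$. Initially the core has weights $z^H/g^*$, counting the copies of a pair together. All shares are initially at most $\frac12$, and they remain so by Lemma 8. That lemma also gives $|w_{r+1}|\le\frac12$.

The slope $\psi_1$ decreases at each step by an amount between $t/2$ and $1$. So the steps taken while $\psi_1$ lies in an interval of length $\ell$ satisfy

$$\sum t_k\le2\ell+1. \tag{10}$$

Define the function

$$T(\psi)=\Big|\cdots\big|\,|\psi|-2^{r-2}L\big|-2^{r-3}L\cdots\Big|-L.$$

On $[-R,R]$ it takes the values $\pm L$ alternately at the even multiples of $L$, and is linear between them. Outside this interval it equals $|\psi|-R+L$. By Part 2 of Lemma 8,

$$\Big|\psi_{r+1}-\big(|T(\psi_1)-5L|-L\big)\Big|\le r. \tag{11}$$

Our first task is to show that the core keeps its weights.

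**Lemma 12** *For all $\lambda,\xi,\beta$, the weights of the core stay within a factor $1+O(\alpha r)$ of $z^H/g^*$. Whenever $|\psi_1|\le R$, we have $\psi_{r+2}\le-1$ and $|\psi_{r+3}+T(\psi_1)|\le3r$.*

**Proof:** By (4), a step multiplies the $j$th weight of the core by

$$\frac{1-4\tau^2w_{r+1}^2(w_j^c)^2}{1-\tau^2w_{r+1}^2}.$$

While Lemma 11 applies, the logarithm of this factor has modulus at most $C\alpha t\min\{1,e^{-2\psi_{r+1}}\}$. By (11),

$$\psi_{r+1}\ge3L-r\quad\text{if }|\psi_1|\le R,\qquad\psi_{r+1}\ge\big||\psi_1|-R-4L\big|-L-r\quad\text{otherwise}.$$

Hence (10) bounds the sum of $t\min\{1,e^{-2\psi_{r+1}}\}$ over all steps by $(4R+1)e^{-2(3L-r)}+O(L)=O(r)$. Since $\alpha r\to0$, induction proves the first claim.

Now let $|\psi_1|\le R$. By (11) and Lemma 11, $\psi_{r+2}$ is within $r+O(1)$ of $T(\psi_1)-2L\le-L$. Therefore $\psi_{r+3}$ is within $r+O(1)$ of $-T(\psi_1)-\beta$. ■

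The last side pair, in contrast, loses nearly all its weight.

**Lemma 13** *If $\lambda\ge R$ and $\psi_1^{k_0}\le-R$, then $\zeta_{r+3}^{k_0}\le\alpha^{100}$.*

**Proof:** Let $\Gamma=\log(\zeta_{r+3}^0/\zeta_{r+3}^{k_0})$. Let $\mathcal K$ be the set of $k<k_0$ at which $|\psi_1|\le R$ and $|\psi_{r+3}|\le2$.

The slope $\psi_1$ comes within $1$ of every even multiple of $L$ in $[-R,R]$. By Lemma 12, $\psi_{r+3}$ therefore crosses $[-2,2]$ at least $2^{r-1}$ times. By (6), each of its increments has modulus at most $2\tau|w_{r+3}|\le1$. So the moduli of the increments with $k\in\mathcal K$ add up to at least $2^{r-1}$. Part 3 of Lemma 8 and the Cauchy–Schwarz inequality give

$$\Gamma\ge\frac1{120}\sum_{k\in\mathcal K}(\psi_{r+3}^{k+1}-\psi_{r+3}^k)^2\ge\frac{4^{r-1}}{120\,|\mathcal K|}. \tag{12}$$

We next bound $|\mathcal K|$. For $k\in\mathcal K$ we have $|T(\psi_1)|\le4r$, so $\psi_1$ is within $4r$ of an odd multiple of $L$. Each of $\psi_1,\dots,\psi_{r-1}$ is then within $5r$ of such a multiple. Also $\psi_r\le-1$ and $\psi_{r+2}\le-1$. By Lemmas 8 and 11, all rates except $\tilde w$ are bounded in modulus by a constant $C_1\ge1$.

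There are two cases.

* If $|\tilde w|\le2C_1$, then $t\ge\alpha/C$. By (10), there are at most $CR/\alpha$ such steps.
* If $|\tilde w|>2C_1$, then (6) gives $\tau|\tilde w|\ge4\alpha/5$. By Lemma 8, the step contributes at least $\alpha^2/3$ to $\Gamma$. There are at most $3\Gamma/\alpha^2$ such steps.

Substituting in (12) gives $\Gamma(\alpha R+\Gamma)\ge\alpha^24^r/C$. Hence

$$\Gamma\ge\frac{\alpha2^r}{Cr}\ge\frac{\log^2(1/\alpha)}{C}\ge100\log(1/\alpha).\qquad■$$

A *continuum* is a nonempty compact connected metric space. We need two facts about continua.

**(B)** (Browder [5].) Let $\Omega\subset\mathbb R^d$ be nonempty, compact and convex, and let $\Phi:[-1,1]\times\Omega\to\Omega$ be continuous. Then $\{(\vartheta,\pi):\Phi(\vartheta,\pi)=\pi\}$ contains a continuum that meets both $\vartheta=-1$ and $\vartheta=1$.

**(S)** If the image of a continuum under a continuous real function $f$ contains $[a,a']$, where $a<a'$, then some subcontinuum has image exactly $[a,a']$.

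To see (S), suppose that no component of $f^{-1}[a,a']$ meets both $f^{-1}(a)$ and $f^{-1}(a')$. The cut wire theorem [14, Theorem 5.2] splits $f^{-1}[a,a']$ into two disjoint compact sets containing these two fibers. Adjoining $\{f\le a\}$ and $\{f\ge a'\}$ to them disconnects the continuum.

The next lemma steers the iterates to a prescribed state.

**Lemma 14** *Suppose that the gap tends to zero for all $\lambda\in\mathbb R$, $\xi\in\Xi$ and $|\beta|\le r$. Then there are an index $k_0$ and a continuum $\mathcal C$ of parameters $(\vartheta,\lambda,\xi,\beta)$, on which $\vartheta$ ranges over $[-1,1]$, such that iterate $k_0$ has the following properties.*

1. *The normalized core point is $Y(z,\nu_\vartheta)$, where $z=z^H+O(\alpha r)$ and*
$$\nu_\vartheta=(\vartheta\alpha^{22},\,-6\alpha^{14},\,\alpha^7,\,1,\,\alpha^3).$$
2. *The slopes $\psi_1$ and $\psi_r$ are at most $-L$. The slopes $\psi_2,\dots,\psi_{r-1}$ and $\psi_{r+2}$ are at least $L$.*
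3. *$\rho\le\alpha^{50}$.*

**Proof:** By compactness, there is $k_0\ge R$ such that $\psi_1^{k_0}<-2R$ for all $\lambda\in[-2R,R]$ and all $\xi,\beta$. Let

$$\Omega=[-2R,k_0]\times\Xi\times[-r,r].$$

Given $\vartheta$ and $(\lambda,\xi,\beta)\in\Omega$, run $k_0$ steps. From the resulting weights and shares define $(\lambda',\xi',\beta')$ as follows.

Let $z$ be $g^*$ times the vector of core weights, and put $\xi'=\xi(z,\nu_\vartheta)$. This is defined by Lemmas 10 and 12.

Next, prescribe $\psi_{r+1}=\frac12\log g^*$ and solve the relations in Part 2 of Lemma 8 backwards. Take $\psi_r$ and $\psi_1$ negative and the other slopes positive. All these slopes have modulus at least $L$. The value $\hat\psi$ obtained for $\psi_1$ is within $r+2$ of $-R-3L$, so it lies in $[-2R,-R]$. Put $\lambda'=\hat\psi+\lambda-\psi_1^{k_0}$. Since $0\le\lambda-\psi_1^{k_0}\le k_0$, this lies in $[-2R,k_0]$.

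Finally, let $\beta'$ be the value of $\beta$ that would give $\psi_{r+3}=0$ if the core point were $Y(z,\nu_\vartheta)$ and the share were $\zeta_{r+2}^{k_0}$. The probe slope at that point is $O(1)$, so $\beta'=O(1)$.

We have defined a continuous map from $[-1,1]\times\Omega$ to $\Omega$. Let $\mathcal C$ be a continuum of fixed points, as given by (B).

At a fixed point, $\psi_1^{k_0}=\hat\psi$. So the normalized core point has gap $g^*$ and products $z$. An interior point is determined by its products, and hence this point is $Y(z,\nu_\vartheta)$. Parts 1 and 2 follow, and $\psi_{r+3}=0$.

Since $\hat\psi\ge-2R$, the choice of $k_0$ forces $\lambda>R$. Lemma 13 now gives $\rho=\sqrt{\zeta_{r+3}}\le\alpha^{50}$. ■

We can now produce a non-optimal limit. The idea is to keep $W$ close to zero while its sign alternates. The last side pair then decides every ratio test, and both of its members shrink.

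**Theorem 15** *There is an absolute constant $\bar\alpha>0$ with the following property. For every $\alpha\le\bar\alpha$, there is a linear program with real data, satisfying Assumptions 1 and 2, with at most*

$$2\log_2\big(\alpha^{-1}\log^3(1/\alpha)\big)+C$$

*variables, on which the method converges from some central point to a pair with positive duality gap.*

**Proof:** By Lemma 7, it suffices to find $\lambda,\xi,\beta$ for which the gap does not tend to zero. Suppose that there are none, and take $k_0$ and $\mathcal C$ from Lemma 14.

Let $Y_{k_0}$ be the normalized core point. For $k\ge k_0$ put

$$Y_{k+1}=Y_k+\sigma_kX(Y_k),\qquad\sigma_k=-2w_{r+1}^k\,h(Y_k)\,\tau_k.$$

By (9), $Y_k$ is a positive multiple of the core part of iterate $k$. Write $W_k,U_k,V_k,Z_k,E_k$ for the values at $Y_k$.

We construct nested continua $\mathcal C_k$, beginning with $\mathcal C_{k_0}=\mathcal C$, on which the following hold:

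* **(i)** $2\le\sigma_j/V_j\le4$ and $(-1)^jW_j\ge0$ for $k_0\le j<k$;
* **(ii)** $5\le-U_k/V_k^2\le7$, and $W_k/V_k^3$ ranges exactly over $[-\alpha,\alpha]$.

Both hold for $k=k_0$. Suppose that they hold for some $k$.

*The core moves slowly.* As long as the sum of the $\sigma_j$ is at most $4\alpha^4$, we have $Z_j=1+O(\alpha^4)$ and $E_j=\alpha^3+O(\alpha^4)$. Lemma 9 and (i) then give

$$1-5\alpha^3\le V_{j+1}/V_j\le1-\alpha^3. \tag{13}$$

Since $V_{k_0}=\alpha^7$, induction shows that (13) holds for $k_0\le j<k$, and that

$$\sum_{k_0\le j<k}\sigma_j\le4\sum_{k_0\le j<k} V_j\le4\alpha^4. \tag{14}$$

*The other pairs do not interfere.* Suppose that the slopes in Part 2 of Lemma 14 keep their signs and have modulus at least $L-1$. By Lemmas 8 and 11, all rates except $\tilde w$ are then bounded. Exactly two of $\psi_1,\dots,\psi_r$ are negative, so $-\frac12\le w_{r+1}\le-\frac14$. Thus $\sigma_j$ and $\tau_j$ are within a constant factor of each other. By (14), these slopes then move by only $O(\alpha^4)$ in total. So, by induction, the supposition holds through iterate $k$.

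The probe rate of the normalized core is $hW/s_0$. Lemma 8 and (9) now show that, for $k_0\le j\le k$,

$$\tilde w_j\text{ has the sign of }W_j,\qquad|\tilde w_j|\ge\frac{|W_j|}{C\rho_j}. \tag{15}$$

*The last side pair shrinks quickly.* For $k_0\le j<k$ we have $\tau_j\le C\alpha^7$. By (6), the largest rate in modulus must be $\tilde w_j$, and

$$\alpha-C\alpha^7\le\tau_j|\tilde w_j|\le\alpha.$$

The signs of $\tilde w_j$ alternate. Ignore the common factors $1-t/2$ in (4). Then two consecutive steps multiply each member of the side pair by at most

$$(1+\alpha)(1-\alpha+C\alpha^7)\le1-\alpha^2/2.$$

The pair being folded changes by a total factor $1+O(\alpha^4)$. Using (13), we obtain

$$\rho_k\le C\alpha^{50}(1-\alpha^2/4)^{k-k_0}\le\alpha^{20}V_k^4. \tag{16}$$

*Choice of the next continuum.* By (S), pass to a subcontinuum on which $(-1)^kW_k/V_k^3$ ranges over $[0,\alpha]$.

Where this ratio is $0$, all rates are bounded, and so $\sigma_k\ge\alpha/C>4V_k$. Where it is $\alpha$, relations (6), (15) and (16) give $\sigma_k\le C\alpha^{20}V_k<2V_k$. Pass to a further subcontinuum on which $\theta=\sigma_k/V_k$ ranges over $[2,4]$.

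Put $\chi=-U_k/V_k^2\in[5,7]$. On this subcontinuum Lemma 9 gives

$$\frac{W_{k+1}}{V_{k+1}^3}=\theta(\chi+\theta-\theta^2)+O(\alpha),\qquad-\frac{U_{k+1}}{V_{k+1}^2}=\chi+3\theta-\theta^2+O(\alpha).$$

The first quantity exceeds $5$ at $\theta=2$ and is below $-19$ at $\theta=4$. Let $\mathcal C_{k+1}$ be a subcontinuum on which it ranges over $[-\alpha,\alpha]$.

On $\mathcal C_{k+1}$ we have $\theta^2-\theta=\chi+O(\alpha)$, so $2.7\le\theta\le3.3$. The second quantity is therefore $2\theta+O(\alpha)$, which lies in $[5,7]$. This establishes (i) and (ii) for $k+1$.

The nested compact sets $\mathcal C_k$ have a common point. There (14) holds for all $k$, so $\sum_k t_k<\infty$. By (5), the gap has a positive limit. This contradicts our supposition. ■

Combining the two halves gives the main result.

**Theorem 16** *There is an absolute constant $C$ such that (3) holds for all $n\ge2$. In particular, $0.62^n\le\alpha_n\le0.71^n$ for all sufficiently large $n$.*

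**Proof:** The lower bound is Corollary 5. For large $n$ and a suitable $C$, Theorem 15 with $\alpha=Cn^32^{-n/2}$ produces a program with at most $n$ variables. Enlarging $C$ covers the remaining $n$. ■

## 7 Concluding Remarks

By Theorem 18 of [15], the limits in Theorem 15 have no strictly complementary pair. That alternative is thus possible already at exponentially small fractions, even from a perfectly centered start. It is excluded from a central start at fractions that are smaller by a further exponential factor.

The example is obtained by a topological argument. We have not shown that its data can be taken rational, or that the failure survives perturbation. Its coefficients include numbers doubly exponential in $n$. Corollary 6 shows that this cannot be avoided: failure at an exponentially small fraction requires $\kappa$ to be doubly exponential in $n$.

The exact exponential rate of $\alpha_n$ remains open. By Theorem 4, the lower bound improves with any smaller bound on the number $K$ of polarized intervals, provided that $\log M$ grows subexponentially.
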